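# Exact eigen analysis of Metropolis exchange among many targets, with comparisons to rejection and importance sampling

Claude

*Autonomous unpublished manuscript*

The independence sampler is unusual among Metropolis algorithms in having known eigenvalues for every target. We show that this solvability extends to an interacting, generally non-reversible system. In it, $n$ samplers with arbitrary positive targets stand in a line, and each takes as its proposal the point discarded by its predecessor. On a finite state space we find all the eigenvalues, for this cascade and for every acyclic Markov routing of the discards. Each eigenvalue is a joint rejection probability. The same formula gives the non-zero spectrum of the cascade on a general space when the importance ratios are bounded above and away from zero.

For bounded ratios, the distance of the cascade from the product of its targets is at most the probability that $n$ optimal rejection samplers, run in succession on the same budget of proposals, have not finished. Equality holds from the worst start if the trial distribution has no atoms and the ratios share a maximizer. Finally, for bounded ratios and a trial distribution without atoms, we determine within a factor of three the relaxation time of all-pairs exchange without local moves. It is governed by the supremum of the sum of the ratios, whereas separate rejection samplers pay the sum of the suprema.

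*Keywords:* Eigen analysis, importance ratio, independence sampler, replica exchange, total variation

## 1. Introduction

Few Metropolis algorithms have a known spectrum. The examples of Diaconis and Hanlon (1992) and Diaconis and Ram (2000) depend on algebraic symmetry of the target. The independence sampler is an exception. Liu (1996) found its eigenvalues for every target on a finite space. He showed that its convergence rate is $1-1/c$, where $c$ is the best envelope constant for rejection sampling. Gåsemyr (2006) and Atchadé and Perron (2007) treated the continuous spectrum that Liu had conjectured. Smith and Tierney (1996) and Wang (2022) obtained exact transition probabilities and rates. Kurennoy *et al.* (2026) showed that the sampler is minimax for producing one draw under a bound on the importance ratio.

These results concern a single chain. Metropolis chains with different targets are often made to interact by exchanging states (Geyer, 1991; Hukushima and Nemoto, 1996). For such systems, the general results known to us are bounds on the spectral gap (Madras and Zheng, 2003; Woodard *et al.*, 2009; Rudzis, 2026). Here we exhibit a class of exchange samplers whose eigenvalues can be found exactly, for any number of chains and with no relation assumed among the targets.

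Let $p$ be a trial distribution on a standard Borel space $\mathcal X$. The targets are $\pi_i(dx)=w_i(x)p(dx)$, $i=1,\dots,n$. Each importance ratio $w_i$ is positive and need be known only up to a constant factor. We wish to sample from $\Pi=\pi_1\otimes\cdots\otimes\pi_n$. This problem arises for a ladder of tempered distributions. It also arises for the group parameters of a hierarchical model given its hyperparameters, with $p$ their common prior. Put

$$c_i=\sup_x w_i(x),\qquad W=\sup_x\sum_{i=1}^n w_i(x).$$

After removing a null set, we may assume that these suprema equal the essential suprema. Then $\max(n,c_1,\dots,c_n)\le W\le\sum_i c_i$.

We speak of $n$ *units*, where unit $i$ holds a state $x_i$. In an *exchange* with unit $i$, a point $y$, called the *carrier*, trades places with $x_i$ with probability $\min\{1,w_i(y)/w_i(x_i)\}$. Three schemes will be compared.

*The cascade.* One sweep consists of the following steps.

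(a) Draw a carrier from $p$.

(b) Perform an exchange with units $1,2,\dots,n$ in turn, each time using the current carrier.

(c) Discard the final carrier.

We write $T$ for the resulting kernel on $\mathcal X^n$. For $n=1$ it is the independence sampler.

*Random exchange.* The carrier is kept as part of the state. At each step we either redraw it from $p$ or attempt a randomly chosen exchange.

*Separate rejection sampling.* For $i=1,\dots,n$ in turn, draw points $Y$ from $p$, accepting each with probability $w_i(Y)/c_i$, until one is accepted. This requires the envelopes and uses $\sum_i c_i$ proposals on average.

Our main result is that, on a finite space, the eigenvalues of $T$ are the numbers

$$\lambda(u)=\int\prod_{i=1}^n\Big(1-\frac{w_i(y)}{u_i}\Big)^{+}p(dy).\tag{1}$$

Here $u_i$ runs through the values of $w_i$, with one smallest value replaced by $\infty$. So the spectrum is real and does not depend on the order of the units. The convergence rate is exactly that of $n$ separate independence samplers, which consume $n$ times as many proposals.

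The proof extends Liu's splitting of the transition matrix into a triangular part and a part of rank one. The new step is to attach a weight to the discarded point, after which the splitting can be repeated from one unit to the next. Other non-reversible chains whose eigenvalues are probabilities appear in Bidigare *et al.* (1999) and Ayyer *et al.* (2015). Our total variation argument combines Liu's coupling with an analogue of the output theorem for queues (Burke, 1956; Kelly, 1979).

Section 2 gives the eigenvalues, the distance to equilibrium and two extensions. Section 3 compares the cascade with rejection sampling. Section 4 compares random exchange with importance sampling, and Section 5 discusses the limits of the results.

## 2. Eigen analysis for the cascade

For $0<u\le\infty$, let

$$r_i(u,y)=\{1-w_i(y)/u\}^+,$$

so that $r_i(\infty,y)=1$. When $u$ is finite, this is the probability that unit $i$ rejects $y$ while holding a state of ratio $u$. Write $\Pi_k=\pi_1\otimes\cdots\otimes\pi_k$.

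**Lemma 2.1** *Suppose that unit $i$ starts from $\pi_i$ and is offered $t$ independent draws from $p$, independent of its initial state. Then its final state and the $t$ points that it passes on have joint law $\pi_i\otimes p^{\otimes t}$.*

*Proof* The measure

$$\pi_i(dx)\,p(dy)\min\{1,w_i(y)/w_i(x)\}=p(dx)\,p(dy)\min\{w_i(x),w_i(y)\}$$

is symmetric. Hence an exchange is reversible for $\pi_i\otimes p$. Each of the $t$ exchanges acts on two coordinates of $\pi_i\otimes p^{\otimes t}$ and so preserves this law. □

In the same way, step (b) preserves $p\otimes\Pi$, so $\Pi$ is invariant for $T$. In equilibrium, every unit receives independent draws from $p$. Each coordinate, viewed alone, is then an ordinary independence sampler.

### 2.1. *The eigenvalues*

The first $k$ units form a cascade of their own. For a bounded function $g$ on $\mathcal X$, define an operator on functions $F$ on $\mathcal X^k$ by

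$$T_k^gF=\mathrm E\{g(\text{carrier leaving unit }k)\,F(\text{new states of units }1,\dots,k)\}.$$

The right side is regarded as a function of the old states. Thus $T=T_n^1$, and $T_0^g$ is the number $\int g\,dp$.

Write a point of $\mathcal X^k$ as $(\xi,x)$, with $\xi\in\mathcal X^{k-1}$. Run the first $k-1$ units for one sweep from $\xi$. Let $\xi'$ be their new states and $Z$ the carrier that they pass on. Define

$$\begin{aligned}
(MF)(\xi)&=\mathrm E\,F(\xi',Z),\qquad (J\phi)(\xi,x)=\phi(\xi)g(x),\\
(GF)(\xi,x)&=\mathrm E\big[r_k(w_k(x),Z)\,\{g(Z)F(\xi',x)-g(x)F(\xi',Z)\}\big].
\end{aligned}\tag{2}$$

**Lemma 2.2** *We have $T_k^g=JM+G$, $MJ=T_{k-1}^g$ and $GJ=0$. Consequently, for every complex $z$,*

$$(z-G)(z-JM)=z(z-T_k^g).\tag{3}$$

*Proof* Put $r=r_k(w_k(x),Z)$. If unit $k$ accepts, it keeps $Z$ and passes on $x$. Otherwise it keeps $x$ and passes on $Z$. Hence

$$T_k^gF(\xi,x)=\mathrm E\{(1-r)g(x)F(\xi',Z)+r\,g(Z)F(\xi',x)\},$$

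which is the first identity. The second is the definition of $T_{k-1}^g$. For $F=J\phi$, both terms in the braces of (2) equal $g(x)g(Z)\phi(\xi')$, and this gives the third. Expanding the left side of (3) completes the proof. □

**Theorem 2.1** *Let $\mathcal X$ have $m\ge2$ points, all of positive probability. Let $\mathcal U_i$ be the list of $m$ entries obtained from $(w_i(x))_{x\in\mathcal X}$ by replacing one smallest entry by $\infty$. Then the $m^n$ eigenvalues of $T$, with algebraic multiplicity, are the numbers $\lambda(u)$ in (1), for $u\in\mathcal U_1\times\cdots\times\mathcal U_n$. They lie in $[0,1]$, and the second largest is $1-1/\max_i c_i$.*

*Proof* Put $\chi_k(g)=\det(z-T_k^g)$ and $D=m^k$. Since $MJ=T_{k-1}^g$ acts on a space of dimension $D/m$,

$$\det(z-JM)=z^{D-D/m}\chi_{k-1}(g).$$

Divide $G$ into blocks according to the last coordinate $x$, and order the blocks by $w_k(x)$. The term of (2) containing $F(\xi',x)$ is block diagonal. The term containing $F(\xi',Z)$ vanishes unless $w_k(Z)<w_k(x)$, so it is strictly block triangular. Therefore

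$$\det(z-G)=\prod_{x\in\mathcal X}\chi_{k-1}\big(g\,r_k(w_k(x),\cdot)\big).$$

If $x$ minimizes $w_k$, then $r_k(w_k(x),\cdot)=0$, and the corresponding factor is $z^{D/m}$. Take determinants in (3) and cancel $z^D$. This gives

$$\chi_k(g)=\prod_{u\in\mathcal U_k}\chi_{k-1}\big(g\,r_k(u,\cdot)\big).$$

Apply this identity for $k=n,\dots,1$, starting with $g=1$ and ending with $\chi_0(g)=z-\int g\,dp$. The result is $\det(z-T)=\prod_u\{z-\lambda(u)\}$.

Finally, $\lambda$ is non-decreasing in each coordinate and $\lambda(\infty,\dots,\infty)=1$. Setting $u_i=c_i$ and all other coordinates to $\infty$ gives $1-1/c_i$. □

To interpret (1), freeze some of the units at chosen states and remove the others. The eigenvalue is the probability that a single proposal is rejected by every frozen unit.

*Example 2.1* Let $\mathcal X=\{0,1\}$ and $w_i(0)/w_i(1)=\theta_i<1$. The eigenvalues are $1$ and the numbers $p(0)\prod_{i\in A}(1-\theta_i)$, one for each non-empty $A\subseteq\{1,\dots,n\}$.

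### 2.2. *Distance to equilibrium*

The kernel $T$ need not be diagonalizable. For instance, when all the targets equal $p$, it is a shift register of length $n$. We therefore find the distance to equilibrium by a direct argument, valid on a general state space. Let

$$d(t)=\sup_x\|T^t(x,\cdot)-\Pi\|,\qquad\text{where }\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|.$$

Suppose that all the $c_i$ are finite. Let $N_1,\dots,N_n$ be independent geometric variables on $\{1,2,\dots\}$ with means $c_1,\dots,c_n$, and put

$$q(t)=\Pr(N_1+\cdots+N_n>t).$$

This is the probability that separate rejection sampling has not finished after $t$ proposals.

**Theorem 2.2** *Suppose that all the $c_i$ are finite.*

(a) *For every $x$ and $t$, $T^t(x,\cdot)\ge\{1-q(t)\}\Pi$. Hence $d(t)\le q(t)$.*

(b) *If $p$ has no atoms and some $x^*$ satisfies $w_i(x^*)=c_i$ for all $i$, then $d(t)=q(t)$ for every $t$.*

(c) *In all cases, $d(t)^{1/t}\to1-1/\max_i c_i$.*

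*Proof* (a) We use induction on $n$, the case $n=0$ being trivial. Let $Y_s$ be the proposal in sweep $s$. Let unit 1 accept it when $V_sw_1(x_1)\le w_1(Y_s)$, where $x_1$ is its current state and the $V_s$ are independent uniform variables. Let $N$ be the first $s$ for which $V_sc_1\le w_1(Y_s)$. Then $N$ has the law of $N_1$, and unit 1 accepts in sweep $N$.

Condition on $N=s\le t$. Then $Y_s$ has law $\pi_1$. It is independent of the earlier sweeps and of the uniform variables used by the other units. In sweep $s$, those units receive the old state of unit 1, so their states at time $s$ are independent of $Y_s$.

Condition on these states as well. By Lemma 2.1, the state of unit 1 at time $t$ and the points that it passes on in sweeps $s+1,\dots,t$ have law $\pi_1\otimes p^{\otimes(t-s)}$. Thus units $2,\dots,n$ run as a cascade of length $n-1$ for $t-s$ sweeps, independently of the final state of unit 1. The induction hypothesis gives

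$$T^t(x,\cdot)\ge\sum_{s=1}^t\Pr(N_1=s)\Pr(N_2+\cdots+N_n\le t-s)\,\Pi=\{1-q(t)\}\Pi .$$

(b) We claim that if unit 1 starts at $x^*$, then some unit holds $x^*$ at time $t$ with probability at least $q(t)$. This suffices, because the event has probability zero under $\Pi$.

From this start, $N$ is exactly the time of the first acceptance by unit 1. If $N>t$, that unit still holds $x^*$, which proves the claim for $n=1$. If $N=s\le t$ and $n\ge2$, then $x^*$ is passed to unit 2 in sweep $s$. It is accepted there because it maximizes $w_2$. As in (a), units $2,\dots,n$ then run as a cascade. By induction, one of them holds $x^*$ at time $t$ with probability at least $\Pr(N_2+\cdots+N_n>t-s)$. Summing over the cases proves the claim.

(c) Let $c=c_j=\max_i c_i$. If $c=1$, then $d(t)=0$ for $t\ge n$. Otherwise, $q(t)\le\Pr\{\mathrm{Bin}(t,1/c)<n\}$ gives the upper bound on the rate.

For the lower bound, take $1<b<c$ and $B=\{w_j>b\}$, so that $0<\pi_j(B)<1$. In equilibrium, coordinate $j$ is an independence sampler. From any point of $B$, it leaves $B$ with probability at most $\pi_j(B^c)/b$. So the lag-one autocorrelation of $1_B$ is at least $1-1/b$. This sampler is reversible, so the spectral theorem and Jensen's inequality show that the autocorrelation at an even lag $t$ is at least $(1-1/b)^t$.

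The autocovariance is also at most $\pi_j(B)d(t)$. Hence $d(t)\ge\pi_j(B^c)(1-1/b)^t$ for even $t$. Since $d$ is non-increasing, letting $b\uparrow c$ completes the proof. □

Part (a) and its proof remain valid if each unit also makes its own $\pi_i$-invariant local move after every sweep.

*Example 2.2* Let $p$ be a prior without atoms, and let $L$ be a positive likelihood that attains its maximum $L^*$. For tempered targets $w_i=L^{\beta_i}/Z_i$ with $\beta_i\ge0$, part (b) applies with $c_i=(L^*)^{\beta_i}/Z_i$. Thus $L^*$, the $\beta_i$ and the normalizing constants determine the whole curve $d(t)$.

The sum $\sum_iN_i$ has mean $\sum_i c_i$ and variance $\sum_i c_i(c_i-1)$. By Chebyshev's inequality, any sequence of such problems with $\max_i c_i=o(\sum_i c_i)$ has a cutoff at time $\sum_i c_i$.

### 2.3. *General state spaces and general routes*

#### 2.3.1. *The spectrum on a general space*

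Let $\mathcal R_i$ be the essential range of $w_i$ under $p$. The next result is the counterpart, for $n$ units, of the spectrum conjectured by Liu (1996).

**Theorem 2.3** *Suppose that every $w_i$ is bounded above and away from zero. Apart from the point $0$, the spectrum of $T$ on $L^2(\Pi)$ is*

$$\{\lambda(u):u_i\in\mathcal R_i\cup\{\infty\},\ i=1,\dots,n\}.$$

*Proof* We prove a more general statement by induction on $k$. For every bounded real $g$, the non-zero spectrum of $T_k^g$ consists of the non-zero values of $\int g\prod_{i\le k}r_i(u_i,\cdot)\,dp$, with $u_i\in\mathcal R_i\cup\{\infty\}$. This is clear for $k=0$.

For the induction step, use the norm of $L^2(\Pi_{k-1}\otimes p)$, which is equivalent to that of $L^2(\Pi_k)$. If $\xi\sim\Pi_{k-1}$, then $(\xi',Z)\sim\Pi_{k-1}\otimes p$. Hence $\|M\|\le1$ and $\|T_{k-1}^g\|\le\|g\|_\infty$.

Put $T(u)=T_{k-1}^{g\,r_k(u,\cdot)}$, whose spectrum is real by induction. For finite $u$ and $v$ we have $|r_k(u,\cdot)-r_k(v,\cdot)|\le|\log(u/v)|$. So $T(u)$ is norm continuous on the compact set $\mathcal R_k$. We first show that

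$$\operatorname{spec}G=\bigcup_{u\in\mathcal R_k}\operatorname{spec}T(u).\tag{4}$$

Cover the range of $\log w_k$ by finitely many disjoint intervals of length at most $\varepsilon$. Divide $\mathcal X$ into the corresponding layers, omitting those of measure zero. Then $G$ is block triangular with respect to the layer containing the last coordinate.

For each layer, there is some $u\in\mathcal R_k$ with $\log u$ in the closure of its interval. For any such $u$, the diagonal block differs from $T(u)\otimes I$ by at most $2\varepsilon\|g\|_\infty$ in norm. Indeed, in the first term of (2), replacing $w_k(x)$ by $u$ changes $r_k$ by at most $\varepsilon$. In the second term, $r_k\le\varepsilon$ when $x$ and $Z$ lie in the same layer.

Suppose that $z$ is outside the right side of (4). By compactness, the inverses of $z-T(u)$ are uniformly bounded. For small $\varepsilon$, every diagonal block of $z-G$ is therefore invertible, and so is $z-G$. In particular, $G$ has real spectrum, and its resolvent set is connected.

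Conversely, suppose that $z\notin\operatorname{spec}G$. The resolvent of $G$ is block triangular near infinity by the Neumann series. By analytic continuation, it is block triangular at $z$. Hence, for every choice of layers, the diagonal blocks of $z-G$ have inverses of norm at most $\|(z-G)^{-1}\|$.

Given $u\in\mathcal R_k$, choose the intervals so that $\log u$ is interior to one of them. That layer has positive measure. Taking $\varepsilon$ small shows that $z-T(u)$ is invertible. This proves (4).

Next, $JM$ and $MJ=T(\infty)$ have the same non-zero spectrum. Let $z\ne0$. By (3), $z-T_k^g$ is invertible if both $z-G$ and $z-JM$ are.

Conversely, if $z-T_k^g$ is invertible, then $z-G$ has a right inverse and $z-JM$ has a left inverse. Since $G$ and $JM$ have real spectra, both factors are norm limits of invertible operators. Such a limit is invertible whenever it has a one-sided inverse.

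The non-zero spectrum of $T_k^g$ is therefore the union of the non-zero spectra of $T(u)$ over $u\in\mathcal R_k\cup\{\infty\}$. This completes the induction. □

#### 2.3.2. *Acyclic networks*

The carrier need not visit every unit. Let its *route* be a strictly increasing Markov chain on $\{0,1,\dots,n+1\}$, with transition probabilities $\rho(i,j)$. The route starts at $0$, where the carrier is drawn, and stops at $n+1$, where it is discarded. It is drawn afresh in each sweep, independently of everything else. An exchange is performed at each unit visited.

This covers every acyclic Markov routing, after the units are relabelled. Examples are trees, cascades in which units are skipped independently, and the random scan of $n$ independence samplers.

**Theorem 2.4** *Under the assumptions of Theorem 2.1, the eigenvalues of this network, with algebraic multiplicity, are*

$$\mathrm E\prod_{i\text{ visited}}r_i(u_i,Y),\qquad u\in\mathcal U_1\times\cdots\times\mathcal U_n,$$

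*where $Y\sim p$ is independent of the route. The second largest is $1-\min_i(\nu_i/c_i)$, where $\nu_i$ is the probability of visiting unit $i$.*

*Proof* Define $T_k^g$ as before, but let $g(z,j)$ depend on the carrier $z$ and its destination $j$ at the moment when the route first exceeds $k$. Put

$$\bar g(z)=\sum_{j>k}\rho(k,j)g(z,j),\qquad
g_u(z,j)=\begin{cases}r_k(u,z)\,\bar g(z),&j=k,\\ g(z,j),&j>k.\end{cases}$$

Let $Z$ and $H$ be the carrier and its destination when the route first exceeds $k-1$. As in Lemma 2.2, $T_k^g=A+G$, where

$$(AF)(\xi,x)=\bar g(x)\,\mathrm E\{1_{H=k}F(\xi',Z)\}.$$

The operator $G$ is block triangular. Its diagonal block at $x$ is $T_{k-1}^{g_u}$ with $u=w_k(x)$.

Suppose that $\bar g\ne0$. The functions $\phi(\xi)\bar g(x)$ form a subspace that is invariant under both $T_k^g$ and $G$. On it, these operators act on $\phi$ as $T_{k-1}^{g_\infty}$ and $T_{k-1}^{g_v}$ respectively, where $v=\min w_k$. They induce the same operator on the quotient, because the subspace contains the range of $A$. Therefore

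$$\det(z-T_k^g)=\prod_{u\in\mathcal U_k}\det(z-T_{k-1}^{g_u}).$$

If $\bar g=0$, the same identity holds, since then $A=0$ and all the $g_u$ coincide. Iterating down to $T_0^g=\sum_j\rho(0,j)\int g(y,j)\,p(dy)$ gives the eigenvalues. The last assertion follows by monotonicity in $u$. □

## 3. Comparing the cascade with rejection sampling

Rejection sampling gives independent draws but needs an envelope. A single independence sampler needs no envelope but gives dependent draws. By Theorem 2.2(a), the cascade has both advantages, up to an explicit error. Its law after $t$ proposals contains $\Pi$ with weight at least the probability that separate rejection sampling, with the best envelopes, has finished. It does not have to be told how to divide the budget among the targets.

When the targets have a common bound on their ratios, this guarantee cannot be improved. A *selection rule* receives $t$ independent draws from $p$ and returns $n$ points. Each returned point must be one of the draws or belong to a finite set fixed in advance. The rule may be randomized and may know $p$ and the targets completely. Its *error* is the total variation distance between its output and $\Pi$. The cascade, started at any fixed state, is a selection rule.

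**Theorem 3.1** (a) *Fix $n$, $t$ and $1\le c<\infty$. Over all problems with $\max_i c_i\le c$, the smallest possible worst-case error of a selection rule is*

$$\Pr\{\mathrm{Bin}(t,1/c)<n\}.$$

*The cascade attains this value without knowing $c$.*

(b) *Fix a trial distribution without atoms and one target whose ratio $w$ has supremum $c<\infty$. Give this target to every unit, fix $0<\delta<1$, and let $n\to\infty$. If $t\ge(1+\delta)nc$, the error of the cascade tends to $0$. If $t\le(1-\delta)nc$, the error of every selection rule tends to $1$.*

*Proof* Both upper bounds follow from $q(t)\le\Pr\{\mathrm{Bin}(t,1/c)<n\}$.

For the lower bound in (a), let $p$ be uniform on $[0,1]$ and $B=[0,1/c]$. Give every unit the target $(1-\varepsilon)p(\cdot\mid B)+\varepsilon p$. Remove the rule's finitely many fixed points from $B$. Under $\Pi$, the coordinates are $n$ distinct points of $B$ with probability at least $1-n\varepsilon$. The rule can return such a vector only if at least $n$ proposals fall in $B$. Its error is therefore at least $\Pr\{\mathrm{Bin}(t,1/c)<n\}-n\varepsilon$. Let $\varepsilon\downarrow0$.

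For (b), take $B=\{w>(1-\delta/2)c\}$, again with the fixed points removed. Under $\Pi$, the number of distinct coordinates in $B$ is $\mathrm{Bin}(n,\pi_1(B))$. For the rule, it is at most the number of proposals in $B$. This is binomial with mean

$$tp(B)\le\frac{1-\delta}{1-\delta/2}\,n\pi_1(B).$$

The law of large numbers separates the two distributions. □

For $n=1$, part (a) is essentially Proposition 4 of Kurennoy *et al.* (2026), and our lower bound uses the same example. Shin *et al.* (2026) study another rule for a single draw that needs no envelope.

When all the targets coincide, the upper bound can also be reached by keeping the $n$ proposals with the largest values of $w(Y_s)/V_s$, as in sequential Poisson sampling (Ohlsson, 1998). Theorem 2.2(a) allows the targets to be unrelated.

## 4. Comparing random exchange with importance sampling

When the ratios peak in different places, a point that is useless to one unit may be valuable to another. The cost $\sum_i c_i$ is then unnecessarily high. Throughout this section the ratios are bounded.

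Importance sampling shows what cost to aim for. Let $h(x)=\sum_i h_i(x_i)$, where $h_i\in L^2(\pi_i)$ is centred without loss of generality. Estimate each mean by self-normalized importance sampling, using the same proposals for all $i$. By the delta method, the limiting variance per proposal of the sum is

$$\int\Big(\sum_i w_ih_i\Big)^2dp\le\int\Big(\sum_i w_i\Big)\Big(\sum_i w_ih_i^2\Big)dp\le W\operatorname{var}_\Pi(h).\tag{5}$$

If $p$ has no atoms, the constant $W$ is sharp. To see this, take $h_i=1_B-\pi_i(B)$ with $B\subseteq\{\sum_i w_i>W-\varepsilon\}$, and let $p(B)\to0$.

Random exchange achieves the same order of cost for all functions, additive or not. Its state is $(y,x)$ and its invariant law is $\mu=p\otimes\Pi$. Let $P_0$ redraw $y$ from $p$, and let $P_i$ be the exchange with unit $i$. Consider a mixture

$$P=\kappa_0P_0+\sum_{i=1}^n\kappa_iP_i+\kappa'P',$$

where $\kappa_0,\dots,\kappa_n>0$, $\kappa'\ge0$, and $P'$ is any $\mu$-reversible kernel. For example, $P'$ may consist of local moves or of Metropolis exchanges between two units. Define the Dirichlet form and the relaxation time by

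$$\mathcal E(F)=\langle F,(I-P)F\rangle_\mu,\qquad \tau=\sup_{F\text{ non-constant}}\frac{\operatorname{var}_\mu(F)}{\mathcal E(F)}.$$

Then $\kappa_0\tau$ is the relaxation time measured in proposals.

**Theorem 4.1** *For any targets with bounded ratios,*

$$\tau\le\max_i\frac{c_i}{\kappa_i}+\frac{2W+1}{\kappa_0}.$$

*If $p$ has no atoms and $P'$ only permutes the $n+1$ coordinates, then $\tau\ge(W+1)/\kappa_0$. If, in addition, $\kappa_i\ge\kappa_0c_i/W$ for all $i\ge1$, then*

$$W+1\le\kappa_0\tau\le3W+1.\tag{6}$$

*Proof* Let $\mathcal E_i$ be the Dirichlet form of $P_i$. For $i\ge1$, let $\sigma_i$ interchange $y$ and $x_i$. The measure $w_i(y)\mu$ gives both $y$ and $x_i$ the law $\pi_i$, so it is invariant under $\sigma_i$. Define

$$Q(F)=\frac12\sum_{i=1}^n\int w_i(y)\,(F-F\circ\sigma_i)^2\,d\mu .$$

An exchange is accepted with probability at least $w_i(y)/c_i$. This fact and the invariance just noted give, respectively,

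$$Q(F)\le\sum_{i=1}^n c_i\mathcal E_i(F),\qquad Q(F)\le2\int\sum_{i=1}^n w_i(y)F^2\,d\mu\le2W\|F\|^2.$$

Put $f=P_0F$, so that $\|F-f\|^2=\mathcal E_0(F)$. Since $Q^{1/2}$ is a seminorm, these two bounds and the Cauchy–Schwarz inequality yield

$$Q(f)\le\Big[\Big\{\sum_{i=1}^n c_i\mathcal E_i(F)\Big\}^{1/2}+\{2W\mathcal E_0(F)\}^{1/2}\Big]^2\le\Big(\max_i\frac{c_i}{\kappa_i}+\frac{2W}{\kappa_0}\Big)\mathcal E(F).\tag{7}$$

The function $f$ does not depend on $y$. Hence $Q(f)=\sum_{i\ge1}\mathrm E\operatorname{var}_i(f)$, where $\operatorname{var}_i$ is the variance in $x_i$ with the other coordinates fixed. The Efron–Stein inequality (Steele, 1986) states that this sum is at least $\operatorname{var}(f)$. The upper bound now follows from

$$\operatorname{var}(F)=\operatorname{var}(f)+\mathcal E_0(F).$$

For the lower bound, take $B\subseteq\{\sum_i w_i>W-\varepsilon\}$ and $F=1_B(y)+\sum_i1_B(x_i)$. Only $P_0$ changes $F$. Thus, as $p(B)\to0$,

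$$\mathcal E(F)=\kappa_0p(B)\{1-p(B)\},\qquad \operatorname{var}(F)\ge(1+W-\varepsilon)p(B)-O\{p(B)^2\}.$$

Take the ratio and then let $\varepsilon\downarrow0$. □

The condition on the $\kappa_i$ holds whenever $\kappa_i\ge\kappa_0$, so it needs no knowledge of the targets. In particular, (6) applies to all-pairs exchange, as used by Chodera and Shirts (2011), when there are no local moves and the carrier is redrawn as often as any one pair is tried.

If instead $\kappa_i=\kappa_0c_i/W$ and $\kappa'=0$, at most $4\sum_i c_i$ exchanges are attempted on average per relaxation time. The number of ratio evaluations is then of no greater order than for separate rejection sampling.

On a finite space, the same argument controls convergence from any start. Let $\eta$ be the smallest point mass of $p,\pi_1,\dots,\pi_n$, and put $\ell=2+\log(1/\eta)$.

**Corollary 4.1** *Let $\mathcal X$ be finite, and let $\kappa_i\ge\kappa_0c_i/W$ for all $i\ge1$. From any start, run $P$ for a Poisson number of steps with mean $s/\kappa_0$, so that the carrier is redrawn $s$ times on average. The resulting law $\mu_s$ satisfies*

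$$2\|\mu_s-\mu\|^2\le(n+1)\log(1/\eta)\,\exp\{-4s/(9\ell W)\}.$$

*Proof* We use two results of Diaconis and Saloff-Coste (1996). First, $\operatorname{Ent}_\nu(F^2)\le\ell\operatorname{var}_\nu(F)$ whenever all point masses of $\nu$ are at least $\eta$. Second, if a reversible chain satisfies $\alpha\operatorname{Ent}(F^2)\le\mathcal E(F)$ for all $F$, then relative entropy decays at rate at least $4\alpha$ in continuous time.

By tensorization of entropy, (7) and $n\le W$,

$$\operatorname{Ent}_\mu(F^2)\le\ell\Big\{\mathcal E_0(F)+\sum_{i=1}^n\mathrm E\operatorname{var}_i(F)\Big\}\le\ell\{(2n+1)\mathcal E_0(F)+2Q(f)\}\le\frac{9\ell W}{\kappa_0}\mathcal E(F).$$

The initial relative entropy is at most $(n+1)\log(1/\eta)$. Pinsker's inequality completes the proof. □

For a reversible chain, the asymptotic variance of an ergodic average is at most $(2\tau-1)\operatorname{var}(h)$. The variances per proposal, divided by $\operatorname{var}_\Pi(h)$, therefore compare as follows.

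| Method | Variance ratio |
|---|---|
| Separate rejection sampling | $\sum_i c_i$ |
| Importance sampling, additive $h$ | at most $W$, sharp if $p$ has no atoms |
| Random exchange with $\kappa_i\ge\kappa_0c_i/W$, any $h\in L^2(\Pi)$ | at most $6W+2$ |

For one target, all three entries have order $c_1$, as in Liu (1996). For several targets they can differ by an unbounded factor.

*Example 4.1* Let $p$ be uniform on $\{1,\dots,n\}$ and $\pi_i=(p+\delta_i)/2$. Then $W=n$, whereas $\sum_i c_i=n(n+1)/2$. By Corollary 4.1, random exchange comes within any fixed distance of $\Pi$ after $O(n\log^2n)$ proposals on average. Separate rejection sampling needs order $n^2$.

## 5. Discussion

The triangular structure of the independence sampler survives when samplers feed one another, provided that the carrier never returns to a unit. Some restriction of this kind is necessary. If $\pi_1=\pi_2=p$, the route $1,2,1$ merely interchanges the two states and so has eigenvalue $-1$. Our exact results do not cover nearest-neighbour parallel tempering, in which states travel both ways along the ladder. We have also not found the eigenvectors of the cascade in closed form.

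The comparisons count draws from $p$. The cascade evaluates $n$ ratios per draw, so Section 3 is relevant mainly when draws are expensive or envelopes are unknown. Suitably tuned random exchange avoids this extra cost. The rejection samplers in our comparisons treat each target separately. A pooled rejection sampler could also exploit the bound $W$, but its direct implementation needs the normalized ratios, which neither Metropolis scheme uses.
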